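# THE WORST-CASE NUMBER OF STEPS OF NONLINEAR MULTIPLIER METHODS WHEN THE DUAL MAXIMUM IS SHARP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of multipliers with a radial penalty $\phi(|\cdot|)$ and exact minimization reaches a Lagrange multiplier in finitely many steps if the dual function has a sharp maximum. Let $N(d)$ be the largest number of steps from a point within distance $d$ of the multiplier set, over all convex programs with a given sharpness modulus $\eta$. We determine $N(d)$ exactly, for every penalty in Luque's class and every penalty sequence bounded away from zero. Linear programs attain it. For a constant penalty parameter $c$, one has $N(d)\le\lceil\Gamma d\rceil$ and $N(d)/d\to\Gamma$, where $\Gamma^2\in(0,\infty]$ is the Dirichlet integral of the least concave majorant of an explicit function. For the power penalties $\phi'(u)=u^{1/s}$, $s>1$, this gives $\Gamma=(c\eta)^{-1/s}(s+1)/(2\sqrt s)$. For these penalties and constant $c$, programs with two dualized constraints attain $N(d)$ for every $d$ if and only if $s\le 9$.

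**Key words.** Convex program, multiplier method, nonlinear proximal point algorithm, finite termination, worst-case analysis, capacity.

**1. Introduction.** Luque (1986) proved that a family of nonquadratic multiplier methods terminates when the dual function has a sharp maximum. We ask how many steps this can take. The problem to be solved is

(P) minimize $f_0(x)$, subject to $x\in C$, $f(x)\le 0$,

where the set $C$, the function $f_0$ and the $m$ components of $f$ are convex. We call $m$ the number of constraints; those describing $C$ are not counted. The ordinary dual function is
$$g_0(y)=\inf\{f_0(x)+(y,f(x))\mid x\in C\}\quad\text{for }y\ge0,$$
and $-\infty$ elsewhere. We assume throughout that $g_0$ attains a finite maximum $\bar g$, on a set $\bar Y$.

A *penalty* is a differentiable convex function $\phi:\mathbb R\to\mathbb R_+$ that vanishes only at $0$, and whose conjugate $\phi^*$ has the same properties. Thus $\phi'$ is an increasing bijection of $\mathbb R_+$. If the Augmented Lagrangian built on $\phi(|\cdot|)$ is minimized exactly, with parameter $c_k>0$ at step $k$, the dual variables satisfy (Luque 1986, th 3.1)
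$$y^k=\arg\max_y\,\{g_0(y)-c_k^{-1}\phi^*(|y-y^{k-1}|)\}.\tag{1.1}$$
We take (1.1) as the definition of the method. The componentwise update formulas in that paper treat $\phi(|\cdot|)$ as if it were separable, and are not used here.

The dual maximum is *sharp with modulus* $\eta>0$ if
$$p\in\partial g_0(y),\ |p|<\eta\ \Longrightarrow\ y\in\bar Y.\tag{1.2}$$
Fix $\phi$, $\{c_k\}$ and $\eta$. For $d>0$, let $N_m(d)$ be the supremum of $\min\{k\mid y^k\in\bar Y\}$ over all programs with $m$ constraints satisfying (1.2), and all $y^0$ with $d(y^0,\bar Y)\le d$. Put $N(d)=\sup_mN_m(d)$. Luque (1986, th 4.3) gives finite termination, and a condition under which one step suffices. For the quadratic penalty, results of this type are due to Bertsekas (1975), Rockafellar (1976) and Ferris (1991).

For constant $c$, a step that does not reach $\bar Y$ has length at least
$$\rho=\phi'(c\eta),$$
which suggests $N(d)=\lceil d/\rho\rceil$. For the quadratic penalty this follows, up to rounding, from the tight subgradient bound of Gu and Yang (2023), conjectured by Taylor, Hendrickx and Glineur (2017). For other penalties two general arguments apply. The decrease of the distance to $\bar Y$ gives a bound of order $d^2/\rho^2$, as for the ball-proximal method of Gruntkowska et al. (2025). The length estimate for self-contracted sequences (Daniilidis et al. 2015, ths 3.3, 4.17) gives $N_m(d)\le1+C_md/\rho$, with $C_m$ depending on $m$. For power penalties, Nesterov (2023) and Oikonomidis et al. (2023) obtain global rates, but not the exact worst case.

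Section 2 associates an energy with each run of the method, and shows that every admissible energy is realized by a linear program. The inequalities used there are familiar from Güler (1991), and the idea of matching them by an interpolating function comes from performance estimation (Drori and Teboulle 2014, Taylor et al. 2017).

Section 3 determines $N(d)$, and identifies $\lim N(d)/d$ for constant $c$. The passage from a discrete energy to a capacity follows the classical pattern of potential theory (Landkof 1972). For constant $c$, the guess $\lceil d/\rho\rceil$ is right for all $d$ exactly when $\phi'(u)/u$ never falls below its value at $c\eta$ for $u\ge c\eta$. It therefore fails for the power penalties that are used to accelerate local convergence.

The last section asks how many constraints a worst program needs. For $\phi'(u)=u^{1/s}$ and constant $c$, two suffice for every $d$ when $s\le9$. When $s>9$, every program with two constraints terminates sooner, by a fixed factor for large $d$.

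**2. Energy relations.** Put $h=\bar g-g_0$. Step (1.1) is characterized by the existence of $p_k\in\partial h(y^k)$ such that either $p_k=0$ and $y^k=y^{k-1}$, or
$$y^{k-1}-y^k=\lambda_kp_k,\qquad a_k=|p_k|,\quad r_k=\phi'(c_ka_k),\quad\lambda_k=r_k/a_k.\tag{2.1}$$
Monotonicity of $\partial h$ gives $(p_k,p_{k+1})\ge a_{k+1}^2$, so the $a_k$ are nonincreasing.

A *profile* is a step function $a$ on $(0,T]$, equal to $a_k$ on $(t_{k-1},t_k]$, where $0=t_0<\dots<t_n=T$ and $a_1\ge\dots\ge a_n>0$. Write $\lambda_k=t_k-t_{k-1}$, and define
$$V(t)=\int_t^Ta^2,\qquad F(t)=2\int_t^TV,\qquad G(b)=\sum_{a_k^2>b}\lambda_k .$$
The *energy* of the profile is
$$F(0)=\sum_{i,j}\lambda_i\lambda_j\min(a_i^2,a_j^2)=\int_0^\infty G^2.\tag{2.2}$$
For every locally absolutely continuous $w$ with $w(0)=0$,
$$\sum_k\lambda_kw(a_k^2)=\int_0^\infty Gw'.\tag{2.3}$$
Since $(V^2)'=a^2F'$, integration from $t$ to $T$ gives
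$$a_n^2F(t)\le V(t)^2\le a(t)^2F(t).\tag{2.4}$$

If $p_n\ne0$, the first $n$ steps of a run define a profile through (2.1). Let $y(t)$ be the piecewise affine path with $y(t_k)=y^k$, and let $p(t)=p_k$ on $(t_{k-1},t_k]$, so that $y'=-p$.

**Theorem 2.1.** *For a run with $p_n\neq0$ and $0<t\le t'\le T$,*
$$(p(t),y(t)-y(t'))\ge V(t)-V(t').\tag{2.5}$$
*For each $z\in\bar Y$, the function $|y(t)-z|^2-F(t)$ is nonincreasing. In particular,*
$$|y^0-z|^2\ge F(0)+|y^n-z|^2.\tag{2.6}$$

*Proof.* The subgradient inequality gives $h(y^{k-1})-h(y^k)\ge\lambda_ka_k^2$. Hence, for $1\le k\le l\le n$,
$$(p_k,y^k-y^l)\ge h(y^k)-h(y^l)\ge V(t_k)-V(t_l),$$
$$(p_k,y^k-z)\ge h(y^k)\ge V(t_k).$$
On the $k$th step, $(p_k,y(t)-y^k)=V(t)-V(t_k)$. Add this to both inequalities. The first then gives (2.5), because both sides of (2.5) are affine in $t'$ on each step. The second gives $(p(t),y(t)-z)\ge V(t)$, which says that $|y-z|^2-F$ has nonpositive derivative. QED

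For the converse we attach three lengths to each step of a profile:
$$v_k=V(t_{k-1})/a_k,\qquad u_k=V(t_k)/a_k,\qquad \ell_k=\big(F-V^2/a_k^2\big)^{1/2}.$$
The last expression is constant on the $k$th step. By (2.4) it is real, and it vanishes when $a_k=a_n$. The *angle* of the profile is
$$\Theta=\sum_{\ell_k>0}\Big(\arctan\frac{\ell_k}{u_k}-\arctan\frac{\ell_k}{v_k}\Big).\tag{2.7}$$

**Theorem 2.2.** *Consider a profile with $n$ steps and $a_n\ge\eta$. Suppose that $m\ge n$, or that $m\ge2$ and $\Theta\le\pi$. Then there are a linear program with $m$ constraints, satisfying (1.2) with $\bar Y=\{\bar y\}$, and a path $y:[0,T]\to\mathbb R^m$ with $|y|^2=F$, such that on the closure of the $k$th step*
$$y'=-p_k,\qquad|p_k|=a_k,\qquad p_k\in\partial h(\bar y+y(t)).$$

*Proof.* We first find a path with $|y|^2=F$, $y'=-p_k$, $|p_k|=a_k$, and
$$(p_k,y(t))\le V(t)\quad\text{for all }k\text{ and }t.\tag{2.8}$$
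Equality then holds on the $k$th step, by differentiating $|y|^2=F$.

Let $m\ge n$. Take orthonormal vectors $e_j$, put $a_{n+1}=0$, and set
$$p_k=\sum_{j\ge k}(a_j^2-a_{j+1}^2)^{1/2}e_j,\qquad y(t)=\int_t^Tp .$$
Then $(p_i,p_j)=\min(a_i^2,a_j^2)$. This gives (2.8), with equality on the $k$th step, and hence $|y|^2=F$.

The $k$th segment of this path lies on a line at distance $\ell_k$ from the origin. Its ends are at distances $v_k$ and $u_k$ from the foot of the perpendicular, on the same side. Thus (2.7) is the sum of the angles at $0$ of the triangles with vertices $0,y(t_{k-1}),y(t_k)$.

If $\Theta\le\pi$, lay these triangles in a plane one after another, counterclockwise, and keep the notation $y,p_k$ for the result. The relations $|y|^2=F$ and $|p_k|=a_k$ are preserved. For $k<n$, let $\xi$ be the unit vector along $y(t_k)$, let $\xi^\perp$ be its rotation by $\pi/2$, and put $H=V(t_k)/\sqrt{F(t_k)}$. Then
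$$p_j=H\xi-(a_j^2-H^2)^{1/2}\xi^\perp\qquad(j=k,k+1),$$
so $p_{k+1}-p_k$ is a nonnegative multiple of $\xi^\perp$. Since $\Theta\le\pi$, the number $(p_{k+1}-p_k,y(t))$ is nonnegative for $t\ge t_k$ and nonpositive for $t\le t_k$. Therefore $(p_k,y(t))$ is largest when $t$ lies in the $k$th step. This proves (2.8) in the plane.

In either case, take a cube containing all the $p_k$ and the ball of radius $\eta$ about $0$. Let $C$ be its intersection with the half-spaces $(x,y(t_k))\le V(t_k)$, $k=0,\dots,n$. By (2.8) and (2.4), $C$ still contains the $p_k$ and the ball. Choose $\bar y$ so that $\bar y+y(t)>0$ for all $t$, and consider the program

minimize $(\bar y,x)$, subject to $x\in C$, $-x\le0$.

For $y\ge0$ it has
$$h(y)=\max_{x\in C}(x,y-\bar y)\ge\eta|y-\bar y|.$$
This gives $\bar Y=\{\bar y\}$ and (1.2). At $y=\bar y+y(t)$, with $t$ in the closure of the $k$th step, the maximum is attained at $p_k$. QED

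**3. The number of steps.** With $r_k=\phi'(c_ka_k)$, define
$$E_n(a_1,\dots,a_n)=\sum_kr_k^2+2\sum_{i<j}r_ir_j\frac{a_j}{a_i},\qquad D_n^2=\min_{a_1\ge\dots\ge a_n\ge\eta}E_n,\tag{3.1}$$
and put $D_0=0$. The minimum exists because $\phi'(u)\to\infty$. For ordered $a_k$, $E_n$ is the energy (2.2) of the profile with $\lambda_k=r_k/a_k$.

**Theorem 3.1.** *Let $\phi$ be any penalty, and let $\{c_k\}$ be bounded away from zero. Then*
$$N(d)=\min\{n\mid D_n\ge d\}.$$
*This value is attained by a linear program with $\max(1,N(d)-1)$ constraints.*

*Proof.* The $D_n$ increase, and they tend to $\infty$ because $D_n^2\ge\sum_{k\le n}\phi'(c_k\eta)^2$. It suffices to show, for $n\geq1$, that $N(d)>n$ if and only if $d>D_n$.

If $y^n\notin\bar Y$, then $a_n\ge\eta$ by (1.2). Applying (2.6) to the multiplier nearest $y^0$ gives $d>D_n$.

Conversely, let $d>D_n$. Take the profile of a minimizer in (3.1), and lengthen its last step by an amount so small that the energy stays below $d^2$. Apply theorem 2.2, and start the method at $\bar y+y(0)$. By (2.1), the first $n$ iterates are the points $\bar y+y(\lambda_1+\dots+\lambda_k)$, with the original $\lambda_k$. Because the last step was lengthened, $y^n\ne\bar y$. QED

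Now let $c_k=c$, and define
$$W(b)=\frac{\sqrt b}{\phi'(c\sqrt b)}\quad(b\ge\eta^2),\qquad W(b)=0\quad(0\le b<\eta^2).$$
Let $\hat W$ be the least concave majorant of $W$ on $[0,\infty)$. It exists, and $0\le\hat W(b)\le\sqrt b/\rho$. Hence $\hat W$ is continuous and nondecreasing, $\hat W(0)=0$, and $\hat W'(b)\to0$ as $b\to\infty$. Put
$$\Gamma^2=\int_0^\infty\hat W'(b)^2\,db,\qquad I=\frac12\int_{c\eta}^\infty\frac{du}{u\,\phi'(u)^2}.$$

**Theorem 3.2.** *Let $\phi$ be any penalty, and let $c_k=c$.*

(a) *$N(d)\le\lceil\Gamma d\rceil$ for all $d$, and $N(d)/d\to\Gamma$ as $d\to\infty$. The value $\Gamma=\infty$ is allowed.*

(b) *$\max(\rho^{-2},I)\le\Gamma^2\le\rho^{-2}+I$. In particular, $N(d)=O(d)$ if and only if $I<\infty$.*

(c) *$N(d)=\lceil d/\rho\rceil$ for all $d$ if and only if $\phi'(u)/u\ge\rho/(c\eta)$ for all $u\ge c\eta$.*

*Proof.* (a) In (3.1), $\lambda_k=1/W(a_k^2)$. For any locally absolutely continuous $w\ge W$ with $w(0)=0$, formulas (2.2), (2.3) and the Cauchy-Schwarz inequality give
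$$n\le\sum_k\lambda_kw(a_k^2)=\int_0^\infty Gw'\le E_n^{1/2}\,\|w'\|_{L^2}.\tag{3.2}$$
Taking $w=\hat W$ yields $D_n\ge n/\Gamma$, and so $N(d)\le\lceil\Gamma d\rceil$.

For the reverse estimate, let $\mu$ be the measure on $(0,\infty)$ with $\mu((b,\infty))=\hat W'(b+)$. The function $\hat W$ is affine near any $b>0$ at which $\hat W(b)>W(b)$, since otherwise a short arc could be replaced by its chord. Thus $\mu$ is finite and is carried by $\{b\ge\eta^2\mid\hat W(b)=W(b)\}$.

Let $\mu_M$ be the restriction of $\mu$ to $(0,M]$. Put $G_M(b)=\mu_M((b,\infty))$ and $S_M=\int G_M^2$. As $M\to\infty$, $G_M$ increases to $\hat W'$ almost everywhere, so $S_M\to\Gamma^2$. Moreover,
$$Z:=\int W\,d\mu_M=\int\hat W\,d\mu_M=\int G_M\hat W'\ge S_M .$$
Take $M$ so large that $S_M>0$. Draw $b_1,\dots,b_n$ independently from the probability measure $W\mu_M/Z$, and let the $a_k$ be their square roots in decreasing order. Then
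$$E_n=\sum_{i,j}\frac{\min(b_i,b_j)}{W(b_i)W(b_j)}.$$
Each term with $i\ne j$ has expectation $S_M/Z^2\le1/S_M$. Each diagonal term is at most $\phi'(c\sqrt M)^2$. Hence $\limsup D_n^2/n^2\le1/S_M$. Letting $M\to\infty$ gives $D_n/n\to1/\Gamma$, and theorem 3.1 completes (a).

(b) Since $\hat W$ is linear on $[0,\eta^2]$ and $\hat W(\eta^2)\ge\eta/\rho$,
$$\Gamma^2=\frac{\hat W(\eta^2)^2}{\eta^2}+\int_{\eta^2}^\infty\hat W'^2\ge\rho^{-2}.\tag{3.3}$$
Hardy's inequality gives $\Gamma^2\ge\frac14\int(W/b)^2\,db=I$. For the upper bound, let $w$ be linear on $[0,\eta^2]$ with $w(0)=0$ and $w(\eta^2)=\eta/\rho$, and let $w'(b)=1/(2\sqrt b\,\phi'(c\sqrt b))$ for $b>\eta^2$. Then $w\ge W$ because $\phi'$ increases, and $\|w'\|^2=\rho^{-2}+I$. Now use (3.2) and $D_n/n\to1/\Gamma$.

(c) The condition says that $W\le W(\eta^2)$ everywhere. By (3.3), this is equivalent to $\Gamma=1/\rho$. In that case $D_n\ge n\rho$, and the choice $a_k=\eta$ gives equality. Otherwise $N(d)/d\to\Gamma>1/\rho$. QED

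The *power penalty* with exponent $s>0$ has $\phi'(u)=u^{1/s}$ for $u\ge0$, so $s$ is the exponent in Luque's convergence theorems. Put
$$\kappa=\max(0,1-1/s),\qquad w_s(b)=\min(b,b^{\kappa/2}),$$
$$\gamma_s=\|w_s'\|_{L^2}=\Big(1+\frac{\kappa^2}{4(1-\kappa)}\Big)^{1/2}=\begin{cases}1,&s\le1,\\[2pt]\dfrac{s+1}{2\sqrt s},&s\ge1.\end{cases}$$
The next result includes a bound that needs neither sharpness nor a constant parameter.

**Theorem 3.3.** *Let $\phi$ be the power penalty with exponent $s$. If $c_k=c$, then $\Gamma=\gamma_s(c\eta)^{-1/s}$. For arbitrary $c_k>0$, and whether or not (1.2) holds,*
$$|p_n|\le\bigg(\frac{\gamma_s\,d(y^0,\bar Y)}{\sum_{k\le n}c_k^{1/s}}\bigg)^s.\tag{3.4}$$
*No smaller constant than $\gamma_s$ makes (3.4) valid for all programs and all $n$.*

*Proof.* For constant $c$, we have $\hat W(b)=(\eta/\rho)\,w_s(b/\eta^2)$, which gives $\Gamma=\gamma_s/\rho$.

For (3.4), assume $a_n>0$ and take $w(b)=w_s(b/a_n^2)$. Then $\|w'\|=\gamma_s/a_n$, and
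$$\lambda_kw(a_k^2)=c_k^{1/s}a_k^{1/s-1}(a_k/a_n)^\kappa\ge c_k^{1/s}a_n^{1/s-1}.$$
Sum over $k$, and apply (2.3), (2.2) and (2.6) as in (3.2). The constant is best because theorem 3.2(a) supplies runs with $a_n\ge\eta$ and $n\rho/d(y^0,\bar Y)\to\gamma_s$. QED

For $s=1$, (3.4) is the bound of Gu and Yang (2023). Any primal minimizer $x^n$ obtained in step $n$ satisfies $f(x^n)\le-p_n$, so (3.4) also bounds the constraint violation of the last primal iterate.

**4. Programs with two constraints.** The linear programs of theorem 3.1 have about as many constraints as the run has steps. For power penalties of moderate exponent, two constraints are enough. In this section $\phi$ is the power penalty and $c_k=c$. Dividing $f$ by $\eta$ and $f_0$ by $\rho\eta$, and measuring $y$ in units of $\rho$, we may assume $c=\eta=1$. Then $r_k=a_k^{1/s}$ and $\Gamma=\gamma_s$.

**Theorem 4.1.** *If $s\le9$, then $N_2(d)=N(d)$ for every $d$, and this value is attained by a linear program.*

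*Proof.* It suffices to show that the profile of a minimizer in (3.1) has $\Theta<\pi$. Indeed, when the last step is lengthened, the steps with $a_k=a_n$ keep $\ell_k=0$, and the other terms of (2.7) vary continuously. The proof of theorem 3.1 can then use the planar case of theorem 2.2.

For $s\le1$ the constant profile is a minimizer, and it has $\Theta=0$. So let $1<s\le9$, fix a minimizer, and put $E=D_n^2$. Dividing all the $a_k$ by $a_n$ would lower the energy if $a_n>1$. Hence $a_n=1$. Let $K<n$ be the number of indices with $a_k>1$. We may assume $K\ge1$.

*A conserved quantity.* Sorting the $a_k$ into decreasing order does not increase $E_n$. Thus our minimizer minimizes the smooth function $E_n$ over all of $[1,\infty)^n$. For $k\le K$, the equation $\partial E_n/\partial a_k=0$ reads
$$r_k+(s+1)a_kt_{k-1}=(s-1)u_k .$$
Since $r_k=v_k-u_k=a_k(t_k-t_{k-1})$, this gives
$$(s+1)a_kt_{k-1}=su_k-v_k,\qquad(s+1)a_kt_k=sv_k-u_k.\tag{4.1}$$
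Also $F(t_{k-1})=\ell_k^2+v_k^2$ and $F(t_k)=\ell_k^2+u_k^2$. By (4.1), the function $F(t)+(s+1)tV(t)$ takes the same value $\ell_k^2+su_kv_k$ at $t_{k-1}$ and at $t_k$. Its value at $0$ is $E$. Writing $\sigma_k=\sqrt{u_kv_k}$, we obtain
$$\ell_k^2+s\sigma_k^2=E\qquad(k\le K).\tag{4.2}$$
Define $\beta_k\in[0,\pi/2)$ by $(\sqrt s\,\sigma_k,\ell_k)=\sqrt E(\cos\beta_k,\sin\beta_k)$. By (4.1), $v_1=su_1$, so $\sqrt s\,\sigma_1=v_1$. Therefore
$$\beta_1=\arctan\frac{\ell_1}{v_1},\qquad \frac\pi2-\beta_1>\cos\beta_1=\frac{v_1}{\sqrt E}\ge\frac{r_K}{\sqrt E}.\tag{4.3}$$
Regrouping (2.7) gives
$$\Theta=-\beta_1+\sum_{k<K}\delta_k+\arctan\frac{\ell_K}{u_K},\qquad\delta_k=\arctan\frac{\ell_k}{u_k}-\arctan\frac{\ell_{k+1}}{v_{k+1}}.\tag{4.4}$$

*The terms $\delta_k$.* Fix $k<K$, and write $u=u_k$, $v=v_{k+1}$. Then $v/u=a_k/a_{k+1}=e^{2\zeta}$ for some $\zeta\ge0$. The points $(u,\ell_k)$ and $(v,\ell_{k+1})$ lie on one circle about the origin, so $\ell_k\ge\ell_{k+1}$. The half-angle formula, applied to this circle and to (4.2), gives
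$$\tan\frac{\delta_k}2=\frac{\ell_k-\ell_{k+1}}{u+v},\qquad\tan\frac{\beta_k-\beta_{k+1}}2=\frac{\ell_k-\ell_{k+1}}{\sqrt s\,(\sigma_k+\sigma_{k+1})}.\tag{4.5}$$
We claim that
$$\sqrt s\,(\sigma_k+\sigma_{k+1})\le3(u+v).\tag{4.6}$$
Put $X=\sigma_k^2-u^2=ur_k$ and $Y=v^2-\sigma_{k+1}^2=vr_{k+1}$. Then $Y/X=e^{2\kappa\zeta}$. By (4.2),
$$s(\sigma_{k+1}^2-\sigma_k^2)=\ell_k^2-\ell_{k+1}^2=v^2-u^2,$$
whence $X+Y=\kappa(v^2-u^2)$. Since $\tanh\kappa\zeta\ge\kappa\tanh\zeta=\kappa(v-u)/(v+u)$,
$$Y-X=(X+Y)\tanh\kappa\zeta\ge\kappa^2(v-u)^2 .$$
It follows that
$$(\sigma_k+\sigma_{k+1})^2\le2(\sigma_k^2+\sigma_{k+1}^2)\le2(u^2+v^2)-2\kappa^2(v-u)^2 .$$
If $4\le s\le9$, then $2\kappa^2>1$, and the right side is at most $(u+v)^2$. If $s\le4$, it is at most $2(u+v)^2$, and $\sqrt{2s}<3$. This proves (4.6). As $\arctan3x\le3\arctan x$ for $x\ge0$, (4.5) and (4.6) yield
$$\delta_k\le3(\beta_k-\beta_{k+1}).\tag{4.7}$$

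*The last term.* Drop the index $K$ from $\ell,u,\sigma,r$. Since $\ell/\sigma\le3\tan\beta_K$, we have $\arctan(\ell/\sigma)\le3\beta_K$. Also
$$\arctan\frac\ell u-\arctan\frac\ell\sigma\le\frac{\ell(\sigma-u)}{\ell^2+u\sigma}\le\frac{2(\sigma^2-u^2)}{u\sqrt E}=\frac{2r}{\sqrt E}.$$
The middle inequality holds because $\sigma\ge u$ and, by (4.2),
$$\ell\sqrt E\le\ell^2+3\ell\sigma\le4\ell^2+2\sigma^2\le2(1+\sigma/u)(\ell^2+u\sigma).$$
By (4.3), the last term of (4.4) is therefore less than $3\beta_K+\pi-2\beta_1$. Together with (4.7), this gives
$$\Theta<-\beta_1+3(\beta_1-\beta_K)+3\beta_K+\pi-2\beta_1=\pi.$$
QED

The restriction $s\le9$ cannot be relaxed.

**Theorem 4.2.** *If $s>9$, then*
$$\limsup_{d\to\infty}\frac{N_2(d)}d<\lim_{d\to\infty}\frac{N(d)}d .$$

*Proof.* Suppose not. Then there is a sequence of runs in $\mathbb R^2$ with $y^n\notin\bar Y$, $n\to\infty$, and $n/d(y^0,\bar Y)\to\gamma_s$. We suppress the index of the run, and place the origin at the multiplier nearest $y^0$.

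*The limiting profile.* Put $\nu=2/\kappa$ and $L=|y^0|/(\nu\gamma_s)$. Replace $y(t)$, $p(t)$, $a(t)$ by $y(Lt)/L$, $p(Lt)$, $a(Lt)$. Theorem 2.1 remains valid for the rescaled objects, and now
$$\int G^2=F(0)\le|y(0)|^2=\nu^2\gamma_s^2,\qquad\int Gw_s'=\frac nL\to\nu\gamma_s^2 .$$
Expanding the square shows that $G\to\nu w_s'$ in $L^2$. In particular $|y(0)|^2-F(0)\to0$, so $|y|^2-F\to0$ uniformly, by theorem 2.1.

The limit $\nu w_s'$ equals $\nu$ on $(0,1)$ and $b^{-(s+1)/(2s)}$ on $(1,\infty)$. Each $G$ is nonincreasing, equals $T$ on $(0,1)$, and is the generalized inverse of $a^2$. Hence $T\to\nu$ and
$$a(t)\to a_*(t)=\max(t^{-s/(s+1)},1)\qquad(0<t<\nu).$$
By bounded convergence, $V$ and $F$ converge locally uniformly on $(0,\nu)$ to the functions $V_*$ and $F_*$ formed from $a_*$. For $0<t<1$, put $q=(s-1)/(s+1)$ and $t^{1/(s+1)}=\sin\tau$, with $0<\tau<\pi/2$. Integration gives
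$$V_*=\frac{t^{-q}}q,\qquad\frac{V_*}{a_*}=\frac{\sin\tau}q,\qquad F_*=\frac{\sin^2\tau+s\cos^2\tau}{q^2}.\tag{4.8}$$

*The limiting path.* The paths are bounded, and are uniformly Lipschitz on compact subsets of $(0,1)$. Along a subsequence, $y\to y_*$ locally uniformly, and $p\to p_*=-y_*'$ weakly on compact subsets. We have
$$|y_*|^2=F_*,\qquad(p_*,y_*)=V_*,\qquad|p_*|\le a_*,$$
the last two almost everywhere. Inequality (2.5) passes to the limit for each rational $t'$ and almost every $t<t'$. By continuity in $t'$, it holds in the limit for almost every $t$ and all $t'\in(t,1)$. Dividing by $t'-t$ and letting $t'\downarrow t$ gives $|p_*|\ge a_*$. Thus, for almost every $t$ and all $t'\in(t,1)$,
$$|p_*(t)|=a_*(t),\qquad(p_*(t),y_*(t'))\le V_*(t').\tag{4.9}$$

Let $\theta(t)$ be a continuous polar angle of $y_*(t)$. By (4.8) and (4.9), the angle between $p_*$ and $y_*$ has tangent $\sqrt s\cot\tau$. Using $a_*\,dt=(s+1)\cos\tau\,d\tau$, we find
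$$\int_0^1|\theta'|\,dt=\sqrt s\int_0^{\pi/2}\frac{(s-1)\cos^2\tau}{1+(s-1)\cos^2\tau}\,d\tau=\frac\pi2(\sqrt s-1)>\pi.\tag{4.10}$$

*The contradiction.* The function $H=V_*/\sqrt{F_*}$ is strictly decreasing on $(0,1)$, since
$$(H^2)'=-2V_*(a_*^2F_*-V_*^2)/F_*^2<0.$$
With $\Delta=\theta(t')-\theta(t)$ and $\tau=\tau(t)$, the inequality in (4.9) becomes
$$\cos\Delta-\operatorname{sgn}\theta'(t)\,\sqrt s\,\cot\tau\,\sin\Delta\le\frac{H(t')}{H(t)}.\tag{4.11}$$
By continuity,
$$\cos\Delta-\sqrt s\cot\tau\,|\sin\Delta|\le H(t')/H(t)<1$$
for *all* $t<t'$. This excludes $\Delta=0$. So $\theta$ is strictly monotone, and after a reflection we may take it to be increasing.

By (4.10), we can fix $\Delta\in(\pi,2\pi)$ such that every small $t$ has a $t'\in(t,1)$ with $\theta(t')-\theta(t)=\Delta$. Since $\sin\Delta<0$, the left side of (4.11) tends to $+\infty$ as $t\to0$. The right side is less than $1$, a contradiction. QED

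Formula (4.8) explains the number 9. For the limiting profile, the distance $\ell$ from the multiplier to the tangent line satisfies $\ell^2=\frac s{s-1}(F_*-q^{-2})$, which is the pedal equation of an epicycloid. Laid in the plane, the limiting worst trajectory is half an arch of that epicycloid, followed by the radius through its cusp. It turns through the angle $\frac\pi2(\sqrt s-1)$ about the multiplier, while convexity allows at most $\pi$. The critical curve, at $s=9$, is the cardioid.

Since $N_m(d)\le1+C_md/\rho$ and $\gamma_s\to\infty$, every fixed $m$ is insufficient once $s$ is large enough. We have not determined where this happens for $m\ge3$, nor the value of $\limsup N_2(d)/d$ for $s>9$. To our knowledge, the results of sections 3 and 4 are new for nonquadratic penalties.
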